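\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\title{The Price of a Certificate: Sharp Cost Laws for\\ Black-Box Rare-Event Simulation in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety claims for intelligent systems rest on estimates of tiny failure probabilities, and the simulators behind them are usually black boxes. A geometric premise on the failure set, such as orthogonal monotonicity, makes valid bounds possible, but the number of simulator calls needed for a tight bound in high dimension has been unclear. We determine this number for every dimension $d$ and probability level $\mu$, up to factors polynomial in $d$ and $L=\log(1/\mu)$. For monotone failure sets and independent continuous inputs it is $(m/(1+\log m))^d$, where $m>1$ solves $d(m-1-\log m)=L$. For convex safe sets and Gaussian inputs with any covariance, it is the same expression with $d/2$ in place of $d$. A variational formula covers all independent inputs. In particular, we obtain the exact power of $1/\mu$ that certification costs when $d$ is proportional to $L$. The upper bounds come from one splitting estimator that needs no mixing, smoothness or learning assumption. The lower bounds hold for all adaptive randomized procedures.
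\end{abstract}

\section{Introduction}

A driving algorithm or a medical controller is acceptable only if its probability of catastrophic failure is very small, and simulation is often the only affordable source of evidence. Naive Monte Carlo needs about $1/\mu$ runs to establish a level $\mu$. Importance sampling (IS) and splitting can reduce this to a polynomial in $L=\log(1/\mu)$, but their guarantees are obtained by analyzing the model \citep{sadowsky,dean}. On a black box, a sampler may overlook a failure mode and report a small estimate with a small empirical error.

\citet{arief,ariefb} proposed to replace model knowledge by a geometric premise. Their Deep-PrAE method assumes that the failure set is \emph{orthogonally monotone}, meaning that a failing input still fails when its coordinates are increased. It learns an outer approximation of this set and applies IS to the approximation. The result is a valid upper bound, which may be loose. They identify geometric assumptions and the tightness of such bounds as subjects for further work. Behind both lies a basic question: how much acceleration does a geometric premise buy, when the answer must be both valid and tight? The dimension $d$ cannot be treated as a constant here. Their driving example has $d=15$, and the level $10^{-8}$ has $L\approx18$.

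This paper answers the question for two premises. The first is orthogonal monotonicity, with independent inputs. The second is convexity of the safe set, with Gaussian inputs. For $a>0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(a,L)=a\log\frac{m}{1+\log m},\qquad\text{where $m>1$ solves }\ a(m-1-\log m)=L .
\end{equation}
Up to polynomial factors, the optimal number of calls is $e^{\Lambda(d,L)}$ under the first premise with continuous inputs, and $e^{\Lambda(d/2,L)}$ under the second. The proof has three ingredients.

\textbf{A tempering index: }We measure the difficulty of a failure set by how fast its probability grows when the input distribution is stressed. This index acts as an effective number of dominating points.

\textbf{Exchangeable splitting: }We write the input as a minimum or a sum of exchangeable pieces, and branch on the pieces. An entropy argument shows that the resulting tree cannot overlook any significant part of the failure set. Replaying its discoveries in random order then gives an accurate estimate, at a cost governed by the index.

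\textbf{Hidden failure modes: }Behind a set of nearly maximal index we conceal a random orthant or half-space. No procedure can rule it out with substantially fewer calls than the index.

To our knowledge, no matching upper and lower bounds were known under either premise for Gaussian inputs whose dimension grows with the rarity. All proofs are in Appendix~\ref{app}.

\section{The Statistical Cost of Black-Box Certification}\label{sec:cost}

The input $X\in\R^d$, $d\ge2$, has a known distribution $P$. The failure set $\cS$ is an unknown Borel set. One \emph{call} to the simulator returns $I(x\in\cS)$ at a point $x$ of our choice. Logarithms are natural, and $c$ denotes absolute constants.

\textbf{Geometric Premises. }We work under one of the following, and call $\cS$ \emph{admissible} if it satisfies the premise in force.
\begin{itemize}
\item[(M)] $P=P^1\otimes\cdots\otimes P^d$ has independent coordinates with arbitrary laws, and $\cS$ is orthogonally monotone in $\R^d$: if $x\in\cS$ and $x'\ge x$ coordinate-wise, then $x'\in\cS$.
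\item[(C)] $P=N(\lambda,\Sigma)$ with $\Sigma$ positive definite, and the safe set $K=\R^d\setminus\cS$ is closed and convex.
\end{itemize}
Premise (C) includes every event $\{f(X)>\gamma\}$ with a convex risk function $f$, such as a norm, a largest eigenvalue or the maximum of a Gaussian field. It is affine invariant, so in proofs we take $P=N(0,I)$.

\begin{definition}
The \emph{certification cost} $Q(\mu)$ is the least $q$ for which some adaptive randomized procedure has the following properties on every admissible $\cS$. It makes at most $q$ calls. It accepts with probability at least $2/3$ if $P(\cS)\le\mu$, and with probability at most $1/3$ if $P(\cS)\ge2\mu$.
\end{definition}

\textbf{The Tempering Index. }For $0<\theta\le1$ we define a stressed input law $P_\theta$. Under (M) it has independent coordinates with tails $P^i_\theta(x,\infty)=P^i(x,\infty)^\theta$, which is hazard rate twisting \citep{juneja}. Under (C) it is $N(\lambda,\Sigma/\theta)$, which is variance scaling \citep{bucher}.

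\begin{definition}
The \emph{tempering index} of $\cS$ at level $\mu$, and its worst case, are
\[
H(\cS,\mu)=\max\Big\{1,\ \sup_{0<\theta\le1}\frac{P_\theta(\cS)}{\mu^\theta}\Big\},\qquad
N(\mu)=\sup\{H(\cS,\mu):\cS\text{ admissible},\ P(\cS)\le\mu\}.
\]
\end{definition}

Call a product of upper half-lines an \emph{orthant}. Under (M) every orthant $O$ satisfies $P_\theta(O)=P(O)^\theta$, and under (C) a remote half-space satisfies this approximately. The index therefore compares $\cS$ with a single failure mode. For coherent systems it is the slack in the inequality $P_\theta(\cS)\ge P(\cS)^\theta$ of \citet{birnbaum}. Our main result is the following.

\begin{theorem}[Cost laws]\label{thm:main}
Let $0<\mu\le1/4$ and $L=\log(1/\mu)$.
\begin{enumerate}
\item Under (M) or (C), $\displaystyle\ \frac{N(\mu)}{180\,d^3L}\le Q(\mu)\le cL^cN(\mu)$.
\item Under (M) with continuous marginals, $\displaystyle\ \frac{e^{\Lambda(d,L)}}{2000\,d^4L^2}\le Q(\mu)\le cL^ce^{\Lambda(d,L)}$.
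\item Under (C), $\displaystyle\ \frac{e^{\Lambda(d/2,L)}}{42\,L}\le Q(\mu)\le cL^ce^{\Lambda(d/2,L)}$.
\end{enumerate}
\end{theorem}

In part 3 the gap between the two bounds does not depend on $d$. The upper bounds also hold for estimating an unknown $\mu=P(\cS)$ to any fixed relative accuracy (Theorem~\ref{thm:est}). \citet{arief} say that an estimator has an \emph{efficiency certificate} if it achieves this with a number of runs polynomial in $L$. The next statement shows when that is possible for the whole class, and what remains possible otherwise.

\begin{corollary}[Exact exponent]\label{cor}
Let $a=d$ in the setting of part 2 and $a=d/2$ in the setting of part 3. Let $\mu\to0$, with $d$ depending on $\mu$. Then $Q(\mu)$ is bounded by a polynomial in $L$ if and only if $d$ stays bounded. If $a/L\to\alpha\in[0,\infty]$, then
\[
Q(\mu)=\mu^{-\Lambda(\alpha,1)+o(1)},
\]
where $\Lambda(0,1)=0$, $\Lambda(\infty,1)=1$, and $0<\Lambda(\alpha,1)<1$ in between.
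\end{corollary}

\textbf{Limits of Relaxed Certificates. }The \emph{relaxed} certificate of \citet{arief} only forbids under-estimation. One might hope that a moderately conservative bound is much cheaper than a tight one. Our lower bound shows that, up to polynomial factors, a slack $\Gamma$ saves at most a factor $\Gamma$.

\begin{theorem}[Hidden failure modes]\label{thm:lower}
Assume (M) or (C). Let $\Gamma\ge2$ and $0<\Gamma\mu\le1/2$. There is an admissible $\cS_0$ with $P(\cS_0)\le\mu$, and with equality for continuous inputs, for which the following holds. Consider any adaptive randomized procedure that accepts each admissible $\cS$ with $P(\cS)\ge\Gamma\mu$ with probability at most $1/3$. If it accepts $\cS_0$ within $q$ calls with probability at least $2/3$, then
\[
q\ge\frac{N(\mu)}{90\,\Gamma d^3L},\qquad\text{and under (C) also}\qquad q\ge\frac{e^{\Lambda(d/2,L)}}{21\,\Gamma L}.
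\]
\end{theorem}

Outer approximations cost far more than this. The set used by Deep-PrAE contains every point that is not dominated by a safe sample. The next bound therefore applies to its whole-space version with any first-stage sampler and any classifier.

\begin{proposition}[Cost of outer approximation]\label{prop:hull}
Assume (M) with continuous marginals, and let $1\le\Gamma<1/(2\mu)$. There is an admissible $\cS$ with $P(\cS)=\mu$ such that any points $z_1,\dots,z_k\notin\cS$ with $P(X\not\le z_i\text{ for all }i)\le\Gamma\mu$ satisfy
\[
k\ge\frac12\Big(\frac{L}{\log(2\Gamma)}-1\Big)^{d-1}.
\]
\end{proposition}

For fixed $\Gamma$ and $d\sim2L/\log L$, this is $\mu^{-2+o(1)}$, which is worse than naive Monte Carlo. In the same regime $Q(\mu)=\mu^{-o(1)}$.

We close this section with earlier work. In structural reliability, \citet{rocquigny} used monotonicity to obtain deterministic bounds, and \citet{bousquet} proved an asymptotic variance reduction for sampling in the undominated region. \citet{bernard} gave optimal deterministic rates for Lipschitz risk functions, and \citet{hinrichs} proved that deterministic integration of monotone or convex functions suffers from the curse of dimensionality. These results do not determine the joint dependence on dimension and rarity. For unions of half-spaces, efficient IS is known when the half-spaces are given \citep{adler,owen}. Under (C) they are unknown and may be infinitely many.

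The closest algorithms embed a static monotone problem in a monotone process and split along it. This was done for network reliability by \citet{murray}, using the graph evolution of \citet{elperin}, and for general independent inputs by \citet{benrached}. \citet{karger} analyzes a related branching estimator using the cut structure of graphs. Our embedding under (M) is of this kind. What we add is a guarantee for every admissible set, an extension to processes that are not monotone, and optimality. Hiding a cap behind a ball, or random conjunctions behind a weight threshold, are familiar devices in oracle lower bounds \citep{brieden,belovs}. Theorem~\ref{thm:lower} uses the first directly, and develops a form of the second that is sharp for every product law.

\section{The Exchangeable Splitting Framework}\label{sec:frame}

We first describe the estimator abstractly, and then give one instance of it for each premise. A set or function on a product space $\Xi^n$ is \emph{symmetric} if it is invariant under permutations of the $n$ coordinates.

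\begin{definition}\label{def:scheme}
A \emph{scheme} of depth $n\ge2$ and intensity $w=e^\ell>1$ consists of a probability space $(\Xi,\nu)$, a symmetric event $A\subset\Xi^n$, and measurable functions $W_j=W_j(x_1,\dots,x_j)\ge0$ with
\[
W_0=1,\qquad W_j\le2W_{j-1},\qquad W_n=w\,I(x\in A).
\]
Its \emph{load} is $M=\sum_{j=0}^n\int W_j\,d\nu^j$. The scheme is \emph{balanced} if there are measurable \emph{scores} $s_1,\dots,s_n:A\to[-1,1]$ such that, for every $x\in A$,
\begin{enumerate}
\item $s_i(x_{\pi(1)},\dots,x_{\pi(n)})=s_{\pi(i)}(x)$ for every $i$ and every permutation $\pi$;
\item $s_1+\dots+s_n=\ell$;
\item $W_j\ge e^{-1}\min\{w,\ e^{s_1+\dots+s_j}\}$ for every $j<n$.
\end{enumerate}
\end{definition}

The scores divide the responsibility for a failure among its $n$ pieces. They may depend on the whole of $x$, and the algorithm never computes them.

A scheme defines a random \emph{tree}. Give each non-root node of the complete binary tree of depth $n$ an independent label drawn from $\nu$. The \emph{path} of a node is the sequence of labels leading to it. The root is alive. A node at depth $j$ whose parent is alive is itself alive with probability $W_j/(2W_{j-1})$, evaluated on its path and decided by an independent coin. Only children of alive nodes need to be generated. The \emph{size} of the tree is its number of alive nodes, and a \emph{survivor} is an alive node at depth $n$. Given its path, a node at depth $j$ is alive with probability $2^{-j}W_j$. Hence the expected size is $M$, and the expected number of survivors is $y=w\nu^n(A)$.

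\begin{proposition}[No mode is overlooked]\label{prop:hit}
In a balanced scheme, let $A'\subset A$ be symmetric with $\nu^n(A')=1/w$. With probability at least $p=1/(30n^3)$, some survivor has its path in $A'$.
\end{proposition}

Proposition~\ref{prop:hit} does not control the variance of the number of survivors, because some orderings of a failure's pieces may be hard to find. Algorithm~\ref{alg} therefore selects one survivor and weights it by how hard it is to find again in a random order. Counting trials to estimate such a weight is an idea of \citet{karp}. Regrowing a tree around a fixed path is the spine construction \citep{lyons}, also used in conditional particle filters \citep{andrieu}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A balanced scheme and a number $\bar y\ge\max\{1,y\}$.}
\KwOut{An estimate of $y=w\nu^n(A)$.}
\nl Set $p=1/(30n^3)$, $g_*=p^2/(8\bar y)$ and $T=\lceil g_*^{-1}\log(e\bar y)\rceil$.\;
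\nl \textbf{Stage 1 (Pilot):} Grow $12/p$ trees and let $B$ be the largest size. From now on, abandon a tree as soon as its size exceeds $B$.\;
\nl \textbf{Stage 2 (Search and Replay):} Return the average of $\lceil5T\bar y\rceil$ independent copies of the following variable $V$.\;
\nl Grow a tree. If it is abandoned or has no survivor, set $V=0$. Otherwise let $x$ be the path of a uniformly chosen survivor. Run independent trials until one succeeds or $T$ have been run, and let $V$ be the number of trials run.\;
\nl \textbf{Trial:} Permute $x$ uniformly at random, write it on the leftmost branch, and declare that branch alive. Grow the rest of the tree as usual. The trial fails if the tree is abandoned. Otherwise it succeeds with probability $1/(\text{number of survivors})$.\;
\caption{\textbf{Exchangeable splitting.}\label{alg}}
\end{algorithm}

\begin{proposition}[Accuracy of replay]\label{prop:replay}
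The output of Algorithm~\ref{alg} is within $3$ of $y$ with probability at least $3/4$. The expected number of evaluations of the functions $W_j$ is at most $c(n\bar y)^cM$.
\end{proposition}

It remains to supply a balanced scheme for each integer $\ell\ge4$.

\textbf{Splitting by Minima. }Under (M), take $n=2\ell$ and $\nu=P_{1/n}$. The coordinate-wise minimum $Z_j$ of $x_1,\dots,x_j$ has law $P_{j/n}$. Put
\begin{equation}\label{eq:schemeM}
A=\{Z_n\in\cS\},\qquad W_j=e^{j/2}I(Z_j\in\cS)\quad(1\le j\le n).
\end{equation}
Since $Z_j$ decreases with $j$, a path that leaves $\cS$ never returns.

\textbf{Splitting by Sums. }Under (C), we may assume $P(\cS)\le1/8$, since larger probabilities can be estimated by naive Monte Carlo. Then $0$ is interior to $K$. The gauge $\|z\|_K=\inf\{t>0:z\in tK\}$ is finite and sublinear, and one call decides whether it exceeds a given $t>0$. Take $\eta=1/(8\ell)$, $n=6400\ell^4$, $\nu=N(0,I/n)$ and $Z_j=x_1+\dots+x_j$. Define the rounded gauge
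\[
[z]=\eta\cdot\#\{k\in\{1,\dots,8\ell\}:\|z\|_K>k\eta\}.
\]
Call a label $x_i$ \emph{small} if $x_i$ and $-x_i$ both lie in $\eta K$. Put
\begin{equation}\label{eq:schemeC}
A=\{Z_n\in\cS,\ x_1,\dots,x_n\text{ small}\},\qquad
W_j=w^{\min\{1,\ 2[Z_j]-j/n\}}\,I(x_1,\dots,x_j\text{ small})
\end{equation}
for $j<n$, and $W_n=wI(x\in A)$. Here a path can fall behind and recover, so the tree thins lagging paths gradually. The scores come from a hyperplane that separates the endpoint $Z_n$ from $K$.

\begin{proposition}[The two schemes]\label{prop:schemes}
The schemes \eqref{eq:schemeM} and \eqref{eq:schemeC} are balanced. In both, $|y-wP(\cS)|\le1$ and $M\le c\ell^cH(\cS,1/w)$, and each node costs at most $8\ell+2$ calls.
\end{proposition}

Running Algorithm~\ref{alg} for $\ell=4,5,\dots$, until its output is large enough, gives an estimator that needs no advance knowledge of $P(\cS)$ or of the index.

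\begin{theorem}[Two-sided certificate]\label{thm:est}
Assume (M) or (C). Given $0<\epsilon,\delta<1$ and a floor $\mu_0\in[0,1]$, there is an estimator $\hat\mu$ with the following property. Let $\cS$ be admissible, with $\mu=\max\{P(\cS),\mu_0\}>0$ and $L=\log(1/\mu)$. With probability at least $1-\delta$, we have $|\hat\mu-P(\cS)|\le\epsilon\mu$ and the number of calls is at most
\[
c\Big(\frac{1+L}{\epsilon\delta}\Big)^cH(\cS,\mu).
\]
\end{theorem}

The dimension enters only through the index, which is small whenever there are few failure modes. In part 2 below, the $a_j$ are dominating points in the sense of \citet{arief}.

\begin{proposition}[Few dominating points]\label{prop:few}
Let $0<\mu=P(\cS)\le1/4$.
\begin{enumerate}
\item Under (M), if $\cS$ is a union of $k$ orthants, then $H(\cS,\mu)\le k$.
\item Under (C), suppose that $a_1,\dots,a_k$ lie in the closure of $\cS$ and that the half-spaces $\{x:(a_j-\lambda)^T\Sigma^{-1}(x-a_j)\ge0\}$ cover $\cS$. Then $H(\cS,\mu)\le7k\sqrt L$.
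\end{enumerate}
\end{proposition}

Thus, when $k$ is polynomial in $L$, the estimator has the full efficiency certificate in any dimension, without locating the dominating points.

\section{Numerical Illustrations}

The following figures are evaluations of our formulas. The table gives the exponent of Corollary~\ref{cor}, on a scale where naive Monte Carlo has exponent $1$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\alpha$ & 0.1 & 0.5 & 1 & 10 & 100\\
\midrule
$\Lambda(\alpha,1)$ & 0.13 & 0.29 & 0.38 & 0.68 & 0.87\\
\bottomrule
\end{tabular}
\end{center}
When $d\sim L$, certification thus costs about $\mu^{-0.38}$ calls under monotonicity and $\mu^{-0.29}$ under convexity.

For $d=15$ and $\mu=10^{-8}$, the quantity $e^{\Lambda(d,L)}$ is about $700$. By Proposition~\ref{prop:hull}, an outer approximation that is accurate within a factor of ten can require more than $4\times10^9$ safe samples. The first figure omits the polynomial overhead of Theorem~\ref{thm:main}, so it is not a usable sample size.

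\section{Discussion and Future Work}

We have determined what two geometric premises are worth in black-box rare-event simulation. They obey the same law, with convexity acting as monotonicity in half the dimension. The reason is that in both cases tempering rescales a Gamma-distributed statistic of the input, of shape $d$ or $d/2$.

Three limitations point to further work. First, the polynomial overhead in our proof has high degree, and we have not tested Algorithm~\ref{alg} in practice. Second, the exact law under monotonicity assumes independent inputs. The upper bound $cL^ce^{\Lambda(d,L)}$ extends to any increasing function of $d$ independent continuous variables, because the preimage of a monotone set is monotone. This includes Gaussian inputs whose covariance has a nonnegative Cholesky factor, such as random walks. We do not know the exact exponent for monotone sets under a general covariance. Third, our optimality is in the worst case. Theorem~\ref{thm:est} adapts to the failure set, but we do not claim that the index is the best possible cost for each individual set.

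\begin{thebibliography}{99}\small
\bibitem[Addario-Berry and Reed(2009)]{addario} L. Addario-Berry and B. Reed. Minima in branching random walks. \emph{Annals of Probability}, 37, 2009.
\bibitem[Adler et al.(2012)]{adler} R. Adler, J. Blanchet and J. Liu. Efficient Monte Carlo for high excursions of Gaussian random fields. \emph{Annals of Applied Probability}, 22, 2012.
\bibitem[Andrieu et al.(2010)]{andrieu} C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical Society B}, 72, 2010.
\bibitem[Arief et al.(2021a)]{arief} M. Arief, Z. Huang, G. K. S. Kumar, Y. Bai, S. He, W. Ding, H. Lam and D. Zhao. Deep probabilistic accelerated evaluation: A robust certifiable rare-event simulation methodology for black-box safety-critical systems. \emph{AISTATS}, 2021. arXiv:2006.15722.
\bibitem[Arief et al.(2021b)]{ariefb} M. Arief, Y. Bai, W. Ding, S. He, Z. Huang, H. Lam and D. Zhao. Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204, 2021.
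\bibitem[Belovs and Blais(2016)]{belovs} A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. \emph{STOC}, 2016.
\bibitem[Ben Rached et al.(2019)]{benrached} N. Ben Rached, D. MacKinlay, Z. Botev, R. Tempone and M.-S. Alouini. A universal splitting estimator for the performance evaluation of wireless communications systems. arXiv:1908.10616, 2019.
\bibitem[Bernard et al.(2021)]{bernard} L. Bernard, A. Cohen, A. Guyader and F. Malrieu. Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369, 2021.
\bibitem[Birnbaum et al.(1966)]{birnbaum} Z. Birnbaum, J. Esary and A. Marshall. A stochastic characterization of wear-out for components and systems. \emph{Annals of Mathematical Statistics}, 37, 1966.
\bibitem[Borell(1974)]{borell} C. Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12, 1974.
\bibitem[Bousquet(2012)]{bousquet} N. Bousquet. Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 21, 2012. arXiv:1012.1042.
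\bibitem[Brieden et al.(2001)]{brieden} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.
\bibitem[Bucher(2009)]{bucher} C. Bucher. Asymptotic sampling for high-dimensional reliability analysis. \emph{Probabilistic Engineering Mechanics}, 24, 2009.
\bibitem[Dean and Dupuis(2009)]{dean} T. Dean and P. Dupuis. Splitting for rare event simulation: A large deviation approach to design and analysis. \emph{Stochastic Processes and their Applications}, 119, 2009.
\bibitem[de Rocquigny(2009)]{rocquigny} E. de Rocquigny. Structural reliability under monotony. \emph{Structural Safety}, 31, 2009.
\bibitem[Elperin et al.(1991)]{elperin} T. Elperin, I. Gertsbakh and M. Lomonosov. Estimation of network reliability using graph evolution models. \emph{IEEE Transactions on Reliability}, 40, 1991.
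\bibitem[Hinrichs et al.(2011)]{hinrichs} A. Hinrichs, E. Novak and H. Wo\'zniakowski. The curse of dimensionality for the class of monotone functions and for the class of convex functions. \emph{Journal of Approximation Theory}, 163, 2011.
\bibitem[Juneja and Shahabuddin(2002)]{juneja} S. Juneja and P. Shahabuddin. Simulating heavy tailed processes using delayed hazard rate twisting. \emph{ACM Transactions on Modeling and Computer Simulation}, 12, 2002.
\bibitem[Karger(2016)]{karger} D. Karger. A fast and simple unbiased estimator for network (un)reliability. \emph{FOCS}, 2016.
\bibitem[Karp et al.(1989)]{karp} R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms}, 10, 1989.
\bibitem[Lyons et al.(1995)]{lyons} R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability}, 23, 1995.
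\bibitem[Murray et al.(2013)]{murray} L. Murray, H. Cancela and G. Rubino. A splitting algorithm for network reliability estimation. \emph{IIE Transactions}, 45, 2013.
\bibitem[Owen et al.(2019)]{owen} A. Owen, Y. Maximov and M. Chertkov. Importance sampling the union of rare events with an application to power systems analysis. \emph{Electronic Journal of Statistics}, 13, 2019.
\bibitem[Sadowsky and Bucklew(1990)]{sadowsky} J. Sadowsky and J. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. \emph{IEEE Transactions on Information Theory}, 36, 1990.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Appendix~\ref{app:split} proves the results of Section~\ref{sec:frame}. Appendix~\ref{app:index} evaluates the index, Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:laws} combines them. We write $\Pr$ for probability over the randomness of an algorithm or a construction.

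\subsection{Proofs for Exchangeable Splitting}\label{app:split}

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
We use a second moment restricted to paths that respect a barrier, as is usual for branching random walks \citep{addario}. The barrier estimate here comes from entropy and symmetry.

Let $P^*$ be $\nu^n$ conditioned on $A'$, with expectation $E^*$. Let $\mathcal F_j$ be generated by $x_1,\dots,x_j$, and let $h_j(x_1,\dots,x_j)$ be the $\nu^{n-j}$-measure of the corresponding section of $A'$. Then $h_0=1/w$. Under $P^*$ the first $j$ coordinates have density $wh_j$, so
\begin{equation}\label{eq:tail}
P^*(h_j\le u)\le wu\qquad(u>0).
\end{equation}
In particular $\log(1/h_j)$ is integrable. For $0\le j\le n-1$ define
\[
R_j=\frac{\log(1/h_j)}{n-j},\qquad \bar s_j=E^*[s_n\mid\mathcal F_j],\qquad D_j=R_j-\bar s_j .
\]

\emph{Step 1: $D_j$ is a submartingale with $D_0=0$.} Given $\mathcal F_j$, the last $n-j$ coordinates have the law $\nu^{n-j}$ conditioned on a symmetric set of measure $h_j$. The relative entropy of this law with respect to $\nu^{n-j}$ is $\log(1/h_j)$. Its $n-j$ marginals are equal, and the first has density $h_{j+1}/h_j$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore
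\[
E^*\Big[\log\frac{h_{j+1}}{h_j}\Bigm|\mathcal F_j\Big]\le\frac{\log(1/h_j)}{n-j}.
\]
For $j\le n-2$ this rearranges to $E^*[R_{j+1}\mid\mathcal F_j]\ge R_j$. The sequence $\bar s_j$ is a martingale. For $i>j$, exchanging coordinates $i$ and $n$ preserves $P^*$ and the first $j$ coordinates, so $E^*[s_i\mid\mathcal F_j]=\bar s_j$. Hence
\begin{equation}\label{eq:scores}
E^*[s_1+\dots+s_j\mid\mathcal F_j]=\ell-(n-j)\bar s_j .
\end{equation}
At $j=0$ this gives $\bar s_0=\ell/n=R_0$.

\emph{Step 2: the barrier.} Let $G$ be the event that $D_j\ge-1/n$ for all $j\le n-1$. Stop at the first violation, or at time $n-1$ if there is none. At a violation $D_j+1/n<0$, so optional stopping gives
\[
\frac1n\le E^*\Big[\Big(D_{n-1}+\frac1n\Big)I_G\Big]\le E^*\Big[\Big(\log\frac1{h_{n-1}}+\frac32\Big)I_G\Big].
\]
Put $v=\ell+\log(2n)$. By \eqref{eq:tail}, $E^*(\log(1/h_{n-1})-v)_+\le we^{-v}=1/(2n)$. Thus $(v+3/2)P^*(G)\ge1/(2n)$. The scores are at most $1$, so $\ell\le n$ and $v+3/2\le3n$. We obtain
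\begin{equation}\label{eq:ballot}
P^*(G)\ge\frac1{6n^2}.
\end{equation}
We also claim that, $P^*$-almost surely on $G$,
\begin{equation}\label{eq:offspring}
wh_j/W_j\le e^2\qquad(0\le j\le n-1).
\end{equation}
This is clear where $eW_j\ge w$. On the $\mathcal F_j$-measurable event $\{eW_j<w\}$, balance gives $\log(eW_j)\ge s_1+\dots+s_j$. Taking conditional expectations and using \eqref{eq:scores}, we get $\log(eW_j)\ge\ell-(n-j)\bar s_j$. Hence $wh_j/W_j\le\exp(1-(n-j)D_j)$, which proves \eqref{eq:offspring}.

\emph{Step 3: the second moment.} Let $Y$ count the survivors with path in $A'\cap G$. Then $EY=w\nu^n(A'\cap G)=P^*(G)$. Condition on a given leaf being a survivor with path $x\in A'\cap G$. For each $j<n$, there are $2^{n-j-1}$ leaves whose last common ancestor with it has depth $j$. Each is a survivor with path in $A'$ with conditional probability $2^{-(n-j)}wh_j/W_j$. By \eqref{eq:offspring},
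\[
EY^2\le(1+ne^2/2)\,EY\le5n\,EY .
\]
Hence $\Pr(Y>0)\ge(EY)^2/EY^2\ge1/(30n^3)$ by \eqref{eq:ballot}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replay}]
Let $b$ be the least integer with $\Pr(\text{size}>b)\le p/4$. A tree has size at least $b$ with probability greater than $p/4$, so $\Pr(B<b)\le(1-p/4)^{12/p}\le1/20$. Condition on a value $B\ge b$.

Attach to each label an independent uniform mark in $[0,1]$, which the scheme ignores. Every symmetric set of measure at least $1/w$ then has a symmetric subset of measure exactly $1/w$, obtained by requiring all marks to lie below a suitable constant.

For $x\in A$, let $g_0(x)$ be the success probability of a trial in which $x$ is not permuted. Let $g$ be the average of $g_0$ over permutations, so that $g(x)$ is the success probability of an actual trial. Trials are well defined, because $W_j\ge2^{j-n}w>0$ along every path in $A$.

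Let $\sigma$ be the sub-probability law of the path selected in Stage 2. A given leaf is a survivor with path in $dx$ with probability $2^{-n}wI(x\in A)\nu^n(dx)$. Conditionally on this, the tree is distributed, up to a symmetry of the binary tree, as in a trial with $x$ unpermuted. That leaf is therefore selected with probability $g_0(x)$. Summing over leaves gives $\sigma(dx)=wI(x\in A)g_0(x)\nu^n(dx)$. Consequently
\begin{equation}\label{eq:sigma}
\int f\,d\sigma=w\int_Afg\,d\nu^n\qquad\text{for every symmetric }f\ge0 .
\end{equation}
Given the selected path $x$, the mean of $V$ is $\sum_{k=0}^{T-1}(1-g(x))^k$. By \eqref{eq:sigma},
\begin{equation}\label{eq:mean}
EV=y-w\int_A(1-g)^T\,d\nu^n .
\end{equation}

We claim that $\nu^n(A\cap\{g<g_*\})<1/w$. Otherwise this set has a symmetric subset $A'$ of measure $1/w$, and \eqref{eq:sigma} gives $\sigma(A')<g_*$. On the other hand, a tree has a survivor with path in $A'$ with probability at least $p$. Its size exceeds $B$ with probability at most $p/4$. By Markov's inequality, it has more than $4\bar y/p$ survivors with probability at most $p/4$. Thus
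\[
\sigma(A')\ge\frac p2\cdot\frac{p}{4\bar y}=g_*,
\]
a contradiction.

The claim and \eqref{eq:mean} give $0\le y-EV\le1+\bar ye^{-g_*T}\le2$. Also $EV^2\le T\,EV\le T\bar y$. By Chebyshev's inequality, the average of $\lceil5T\bar y\rceil$ copies is within $1$ of $EV$ with probability at least $4/5$. The total failure probability is at most $1/20+1/5=1/4$.

Each tree uses at most $2B$ evaluations, and $EB\le12M/p$. The number of trees is at most $12/p+(T+1)\lceil5T\bar y\rceil$, which is polynomially bounded in $n$ and $\bar y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schemes}]
\emph{Minima.} Since $Z_j\le Z_{j-1}$ and $\cS$ is monotone, $W_j\le e^{1/2}W_{j-1}$. On $A$ every $Z_j$ lies in $\cS$, so the constant scores $s_i=1/2$ show balance. We have $y=wP(\cS)$, and $\int W_j\,d\nu^j=w^{j/n}P_{j/n}(\cS)\le H(\cS,1/w)$ for $j\ge1$. Each node costs one call.

\emph{Sums.} The origin is interior to $K$, since otherwise $K$ would lie in a half-space of probability $1/2$. The rounded gauge has three properties:
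\[
[z]=1\ \text{ if }z\in\cS;\qquad [z]\ge\|z\|_K-\eta\ \text{ if }z\in K;\qquad [z+x]\le[z]+\eta\ \text{ if }x\in\eta K .
\]
The third gives $W_j\le e^{2\ell\eta}W_{j-1}\le2W_{j-1}$. This includes $j=n$, because on $A$ we have $\min\{1,2[Z_n]-1\}=1$. Computing $[Z_j]$ and testing whether $x_j$ is small take at most $8\ell+2$ calls.

For balance, let $x\in A$ and let $z^*$ be the Euclidean projection of $Z_n$ on $K$. Put
\[
u=\frac{Z_n-z^*}{(Z_n-z^*)^TZ_n},\qquad s_i=\ell\Big(2u^Tx_i-\frac1n\Big).
\]
For $z\in K$ we have $(Z_n-z^*)^Tz\le(Z_n-z^*)^Tz^*<(Z_n-z^*)^TZ_n$. Taking $z=0$ shows that the denominator is positive. It follows that $u^Tz\le1$ on $K$, and hence $u^Tz\le\|z\|_K$ for all $z$. The vector $u$ depends only on $Z_n$, which gives condition 1 of Definition~\ref{def:scheme}. Condition 2 holds because $u^TZ_n=1$. The labels are small, so $|s_i|\le2\ell\eta+\ell/n\le1$. For condition 3, if $Z_j\in\cS$ then $W_j=w$. If $Z_j\in K$, then
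\[
\ell\Big(2[Z_j]-\frac jn\Big)\ge\ell\Big(2u^TZ_j-\frac jn\Big)-2\ell\eta=s_1+\dots+s_j-\frac14 .
\]

For the load, fix $j\ge1$ and put $\theta=j/n$. The event $[Z_j]=0$ contributes at most $1$ to $\int W_j\,d\nu^j$. For $t=k\eta$ with $k\ge1$, put $\theta'=\min\{1,t^2/\theta\}$. Since $Z_j$ has the law of $\sqrt\theta X$,
\[
\Pr([Z_j]=t)\le P\big(\|X\|_K>t/\sqrt\theta\big)\le P\big(\|X\|_K>\sqrt{\theta'}\big)=P_{\theta'}(\cS).
\]
On this event $W_j\le w^{\theta'}$, because $2t-\theta\le t^2/\theta$. Each $k$ therefore contributes at most $H(\cS,1/w)$, and $M\le(n+1)(8\ell+1)H(\cS,1/w)$.

Finally we use the lemma of \citet{borell}. It states that if $K'=-K'$ is convex and has Gaussian measure $\beta>1/2$, then
\[
P(X\notin tK')\le\beta\big((1-\beta)/\beta\big)^{(t+1)/2}\qquad(t\ge1).
\]
For $K'=K\cap(-K)$ we have $\beta\ge3/4$, so the right side is at most $e^{-t/2}$. Take $t=\eta\sqrt n=10\ell$. The probability that some label is not small is then at most $6400\ell^4e^{-5\ell}$, which is at most $1/w$ for $\ell\ge4$. Thus $wP(\cS)-1\le y\le wP(\cS)$.
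\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Under (C), first use $c/(\epsilon^2\delta)$ naive samples to estimate $P(\cS)$ within $\epsilon/32$, with failure probability at most $\delta/3$. If the estimate is at least $1/16$, return it. Outside the failure event, a returned estimate is accurate because $P(\cS)\ge1/32$, and otherwise $P(\cS)\le1/8$.

Under either premise, put $\bar y=55/\epsilon$. In round $\ell=4,5,\dots$, let $\hat y_\ell$ be the median of $\lceil c\log(\ell/\delta)\rceil$ independent runs of Algorithm~\ref{alg} on the scheme of intensity $e^\ell$. Stop when $\hat y_\ell\ge8/\epsilon$ or $e^\ell\mu_0\ge4/\epsilon$, and return $\hat\mu=e^{-\ell}\hat y_\ell$.

Let $\ell_*=\log(\bar y/\mu)\ge4$, and imagine all rounds $\ell\le\ell_*$ run in advance. In these rounds $y\le\bar y$. By Propositions~\ref{prop:replay} and~\ref{prop:schemes} and Hoeffding's inequality,
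\[
|\hat y_\ell-e^\ell P(\cS)|\le4
\]
with probability at least $1-\delta/\ell^2$. This holds in all these rounds at once with probability at least $1-\delta/3$. Assume that it does.

If round $\ell\le\ell_*$ does not stop, then $e^\ell\mu<12/\epsilon$, so $\ell+1\le\ell_*$. The procedure therefore stops at some $\ell\le\ell_*$. At that round $e^\ell\mu\ge4/\epsilon$, so $|\hat\mu-P(\cS)|\le4e^{-\ell}\le\epsilon\mu$.

For $\ell\le\ell_*$ we have $H(\cS,e^{-\ell})\le\bar yH(\cS,\mu)$. The expected number of calls in these rounds is thus at most $c(\ell_*\bar y)^c\log(2/\delta)H(\cS,\mu)$. By Markov's inequality, the actual number exceeds $3/\delta$ times this bound with probability at most $\delta/3$.
\end{proof}

\subsection{Proofs for the Tempering Index}\label{app:index}

Let $\bar\Phi$ be the standard normal tail. We use the standard bounds
\[
\frac{e^{-r^2/2}}{\sqrt{2\pi}\,(1+r)}\le\bar\Phi(r)\le e^{-r^2/2}\qquad(r\ge0).
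\]
If $r\ge0$, $L\ge1$ and $\bar\Phi(r)\ge e^{-L}$, they give
\begin{equation}\label{eq:mills}
r^2\le2L\qquad\text{and}\qquad e^{-r^2/2}\le7\sqrt L\,\bar\Phi(r).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
In part 1, each orthant $O$ has $P_\theta(O)=P(O)^\theta\le\mu^\theta$. In part 2, let $\bar\Phi(r)=\mu$. Each point of $\cS$ lies in a half-space contained in $\cS$, and this half-space has distance at least $r$ from the origin. Hence $|a_j|\ge r$, and by \eqref{eq:mills},
\[
P_\theta(\cS)\le k\bar\Phi(\sqrt\theta\,r)\le ke^{-\theta r^2/2}\le7k\sqrt L\,\mu^\theta .\qedhere
\]
\end{proof}

Under (M) with continuous marginals, the variables $-\log P^i(X_i,\infty)$ are independent unit exponentials. Let $\cE(X)$ be their sum and let $a=d$. Under (C), let $\cE(X)=|X|^2/2$ and $a=d/2$. In both cases $\cE$ has the Gamma law of shape $a$ under $P$, and
\[
dP_\theta/dP=\theta^ae^{(1-\theta)\cE}.
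\]
Let $\mu\le1/4$, let $m$ and $\Lambda=\Lambda(a,L)$ be as in \eqref{eq:Lambda}, and put $\rho=1+\log m$. Then
\begin{equation}\label{eq:facts}
L=a(m-\rho),\qquad e^\Lambda=(m/\rho)^a,\qquad m\le4L,\qquad P(\cE>am)\le\mu .
\end{equation}
The third relation follows from $\log m\le m/2$, $a\ge1$ and $L\ge1$. The fourth follows from Markov's inequality and $Ee^{(1-1/m)\cE}=m^a$.

\begin{lemma}\label{lem:index}
In both settings, $N(\mu)\le e^\Lambda$. Under (M) with continuous marginals, also $N(\mu)\ge e^\Lambda/(4eL\sqrt d)$.
\end{lemma}

\begin{proof}
Let $P(\cS)\le\mu$. The case $\theta=1$ is trivial. If $\theta\le1/m$, then $P_\theta(\cS)/\mu^\theta\le e^{L/m}$, and $L/m=a(1-\rho/m)\le\Lambda$. If $1/m<\theta<1$, put $s=(1-1/m)/(1-\theta)>1$. H\"older's inequality gives $P_\theta(\cS)\le\mu^{1-1/s}\theta^am^{a/s}$. Since $L+a\log m=a(m-1)$,
\[
\log\frac{P_\theta(\cS)}{\mu^\theta}\le-(1-\theta)L+\frac{a(m-1)}s+a\log\theta=a\big[(1-\theta)\rho+\log\theta\big].
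\]
The last expression is largest at $\theta=1/\rho$, where it equals $\Lambda$.

For the lower bound, take the monotone set $\cS=\{\cE>dm\}$, whose probability is at most $\mu$. Take $\theta=1/\rho$ and $v=dm/\rho$, so that $\mu^\theta=e^{d-v}$. Using $(d-1)!\le ed^{d-1/2}e^{-d}$,
\[
P_\theta(\cS)=P(\cE>v)\ge\frac{e^{-v}v^{d-1}}{(d-1)!}\ge\mu^\theta\,\frac{(m/\rho)^{d-1}}{e\sqrt d}.
\]
Now use $m/\rho\le4L$.
\end{proof}

\subsection{Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct $\cS_0$ and a random set $O$ such that $\cS_0\cup O$ is always admissible, $P(O)\ge\Gamma\mu$, and
\begin{equation}\label{eq:hide}
\Pr(z\in O)\le\kappa\qquad\text{for every }z\notin\cS_0 .
\end{equation}
This implies $q\ge1/(3\kappa)$. Indeed, run the procedure on $\cS_0$ and on $\cS_0\cup O$ with the same internal randomness. The calls of the first run are independent of $O$, so one of its first $q$ calls lands in $O\setminus\cS_0$ with probability at most $q\kappa$. If none does, the two runs agree through these calls. The second run thus accepts with probability at least $2/3-q\kappa$, and this must be at most $1/3$.

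Enlarging $\cS_0$ preserves \eqref{eq:hide}. For continuous inputs we may therefore add a half-space $\{x_1>b\}$ to make $P(\cS_0)=\mu$.

\medskip
\emph{Construction under (M).} Write $N=N(\mu)\le1/\mu$. We prove \eqref{eq:hide} with $\kappa=30\Gamma d^3L/N$. If $N<4e$ then $\kappa>1$, and $\cS_0=\emptyset$, $O=\R^d$ will do. Otherwise choose $\theta$ and $\cS$ with $P(\cS)\le\mu$ and $P_\theta(\cS)\ge N\mu^\theta/2$. Then $\theta<1$, and $\mu^{-\theta}\ge e$ gives $\theta\ge1/L$.

\emph{Step 1: tokens.} By the quantile transform, a version of $dP^i_\theta/dP^i$ is
\[
f_i(x)=\int_0^1\theta\big(P^i(x,\infty)+uP^i\{x\}\big)^{\theta-1}du .
\]
It is nondecreasing, takes values in $[\theta,\infty]$, and is finite almost surely. A \emph{token} is a pair $(i,k)$ of integers with $1\le i\le d$ and $k\ge1$. A point $z$ \emph{holds} it if $f_i(z_i)\ge\theta e^{k/d}$. Let $\cD(z)$ be the set of tokens that $z$ holds. The density $f=\prod_if_i$ of $P_\theta$ satisfies
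\begin{equation}\label{eq:tokens}
\theta^de^{|\cD(z)|/d}\le f(z)\le e\,\theta^de^{|\cD(z)|/d}.
\end{equation}
For a finite set $J$ of tokens, let $O_J=\{z:\cD(z)\supset J\}$. This is an orthant, possibly empty or unrestricted in some coordinates, so $P_\theta(O_J)=P(O_J)^\theta$. Call $J$ \emph{heavy} if $P(O_J)\ge\Gamma\mu$, and \emph{light} otherwise. The empty set is heavy, and subsets of heavy sets are heavy.

Let $t\ge0$ be the largest integer with $P(|\cD|\ge t)>\mu$, and put
\[
\cS_0=\{|\cD|>t\},\qquad\tau=\theta^de^{t/d}.
\]
Then $\cS_0$ is monotone and $P(\cS_0)\le\mu$. By \eqref{eq:tokens},
\begin{equation}\label{eq:tau}
\tau\mu\le P_\theta(|\cD|\ge t)\le1 .
\end{equation}
Hence $t\le dL+d^2\log L$, and so $t+1\le2d^2L$.

\emph{Step 2: light points have large tempered probability.} Let
\[
F=\{z:t\le|\cD(z)|<\infty\text{ and }\cD(z)\text{ is light}\}.
\]
If $t<|\cD(z)|<\infty$, then $O_{\cD(z)}\subset\cS_0$, so $z\in F$. Thus $P_\theta(\cS_0)\le P_\theta(F)$. Outside $\cS_0$ we have $f\le e\tau$, so
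\[
P_\theta(\cS)\le P_\theta(F)+e\tau\mu .
\]
If no set of $t$ tokens is heavy, then \eqref{eq:tau} gives $\tau\mu\le P_\theta(F)$. If some such set $J$ is heavy, then $f\ge\tau$ on $O_J$, so $\tau\le P(O_J)^{\theta-1}\le\mu^{\theta-1}$. In either case
\[
N\mu^\theta/2\le(1+e)P_\theta(F)+e\mu^\theta .
\]
Since $N\ge4e$, we conclude that
\begin{equation}\label{eq:F}
P_\theta(F)\ge N\mu^\theta/15 .
\end{equation}

\emph{Step 3: the hidden orthant.} Draw $Z$ from $P_\theta$ conditioned on $F$, and list $\cD(Z)$ in uniformly random order. Let $J$ be the longest heavy initial segment, and put $O=O_J$. Since $\cD(Z)$ is light, there is a next token, and adding it makes $J$ light.

Fix a heavy set $J_0$ of $k\le t$ tokens. For each coordinate $i$, take the lowest token of that coordinate whose addition makes $J_0$ light, if there is one. Let $O^i$ be the orthant of the enlarged set, or the empty set if there is no such token. Then $P_\theta(O^i)\le(\Gamma\mu)^\theta\le\Gamma\mu^\theta$.

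The event $J=J_0$ requires two things. First, $Z$ must lie in $\bigcup_iO^i$, since a point holding a token also holds the lower tokens of that coordinate. Second, the first $k$ tokens in the list must form $J_0$. Given $Z$, the latter has probability at most $1/\binom{|\cD(Z)|}k\le1/\binom tk$. By \eqref{eq:F},
\[
\Pr(J=J_0)\le\frac{15\,\Gamma d}{N\binom tk}.
\]
A point $z\notin\cS_0$ holds at most $t$ tokens, so $\cD(z)$ has at most $\binom tk$ subsets of size $k$. Summing over $k=0,\dots,t$,
\[
\Pr(z\in O)=\Pr(J\subset\cD(z))\le\frac{15\,\Gamma d(t+1)}N\le\frac{30\,\Gamma d^3L}N .
\]

\medskip
\emph{Construction under (C).} Use the notation of \eqref{eq:facts}, with $a=d/2$. Let $R^2=2am$ and $\cS_0=\{|x|>R\}$, so that $P(\cS_0)\le\mu$. Let $r\ge0$ solve $\bar\Phi(r)=\Gamma\mu$, and put $O=\{x:U^Tx>r\}$ with $U$ uniform on the unit sphere. The complement of $\cS_0\cup O$ is closed and convex. By \eqref{eq:mills}, $\Delta=L-r^2/2$ satisfies $1\le e^\Delta\le7\Gamma\sqrt L$. In particular $r<R$.

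A spherical cap of angle $\varphi\le\pi/2$ has normalized measure at most $\frac12\sin^{d-1}\varphi$. To see this, write its area as a constant times $\int_0^{\sin\varphi}v^{d-2}(1-v^2)^{-1/2}dv$, substitute $v=v'\sin\varphi$, and compare with the hemisphere. For $|z|\le R$ it follows that
\[
\Pr(z\in O)\le\frac12\Big(1-\frac{r^2}{R^2}\Big)^{a-1/2}
=\frac12\Big(\frac{\rho+\Delta/a}m\Big)^{a-1/2}
\le\frac12\sqrt m\,e^{\Delta-\Lambda}\le7\,\Gamma Le^{-\Lambda}.
\]
This gives $q\ge e^\Lambda/(21\Gamma L)$. The bound in terms of $N(\mu)$ follows from Lemma~\ref{lem:index}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
Pass to the exponential coordinates $-\log P^i(x_i,\infty)$, which preserve the order. Take $\cS=\{\cE>t\}$ with $P(\cS)=\mu$, and put $\theta=1-\log(2\Gamma)/L\in(0,1)$. The Gamma tail is log-concave and equals $1$ at $0$, so $P(\cE>\theta t)\ge\mu^\theta=2\Gamma\mu$.

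Given $\cE=v$, the input is uniform on the simplex $\{x\ge0:\sum_ix_i=v\}$. The part of this simplex below a safe point is empty if $v>t$. Otherwise it lies in a reflected copy of the simplex scaled by $(t-v)/v$. For $v>\theta t$, each safe point therefore dominates a fraction at most $((1-\theta)/\theta)^{d-1}$. If the undominated probability is at most $\Gamma\mu$, then $k((1-\theta)/\theta)^{d-1}\ge1/2$, which is the claim.
\end{proof}

\subsection{Proofs for the Cost Laws}\label{app:laws}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the estimator of Theorem~\ref{thm:est} with floor $\mu$, $\epsilon=1/4$ and $\delta=1/3$. Cut it off after $cL^cN(\mu)$ calls, and accept if it has returned a value at most $5\mu/4$. If $P(\cS)\le\mu$, then $H(\cS,\mu)\le N(\mu)$, so we accept with probability at least $2/3$. If $P(\cS)\ge2\mu$, the estimator without the cutoff returns at least $3\mu/2$ with probability at least $2/3$, so we accept with probability at most $1/3$. This proves the upper bound in part 1. Lemma~\ref{lem:index} then gives the other two upper bounds.

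The lower bounds in parts 1 and 3 are Theorem~\ref{thm:lower} with $\Gamma=2$. The lower bound in part 2 follows from part 1 and Lemma~\ref{lem:index}, since $720e<2000$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:facts},
\[
\frac{\Lambda(a,L)}L=\Lambda(a/L,1)=\frac{\log m-\log\rho}{m-\rho}\in\Big(\frac1m,\frac1\rho\Big).
\]
This is continuous in $a/L$. It tends to $0$ as $a/L\to0$, when $m\to\infty$, and to $1$ as $a/L\to\infty$, when $m\to1$. For $\alpha<\infty$ we have $d=O(L)$, and the exponent follows from Theorem~\ref{thm:main}.

A failure set may ignore all but $d_0$ coordinates, so the lower bounds of Theorem~\ref{thm:main} for any dimension $2\le d_0\le d$ remain valid in dimension $d$. For $\alpha=\infty$, apply them with $d_0=\lfloor bL\rfloor$ and let $b\to\infty$. The matching upper bound is $\Lambda\le L$.

Finally, for fixed $a$ we have $m\sim L/a$ and $e^\Lambda=L^{a+o(1)}$. Bounded $d$ thus gives polynomial cost. If $d$ is unbounded, applying the lower bound with an arbitrarily large fixed $d_0$ excludes every polynomial.
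\end{proof}

\end{document}
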